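# An Upper Bound Theorem for Cuts from Decision Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract**

The strongest cuts that a decision diagram can provide are the facets of the convex hull of the points it represents. We determine how their number and their coefficients depend on the width. For a binary decision diagram with $n$ variables and width $w$, the convex hull has at most $(8n+4)(4w+1)^n$ facets, whereas counting subdiagrams gives $4^{wn}$. If the hull is full-dimensional, the same bound holds for the sum of the absolute values of all coefficients in its minimal integer description. The maximum number of facets is $(\Theta(\min\{w,n\}))^n$, and the maximum facet coefficient of a full-dimensional hull is $(\Theta(\min\{w,n\}))^{n/2}$. The facet bound extends to dynamic programs on trees. As a consequence, once $\kappa$ and $n$ exceed an absolute constant, the maximum number of facets of a binary program of treewidth $\kappa$ is $2^{\Theta(n\min\{\kappa,\log n\})}$.

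## 1 Introduction

Cutting planes can be derived from a dynamic program as well as from a linear program. If a decision diagram represents a superset $S$ of the feasible points of a binary program, then every facet of $\mathrm{conv}(S)$ gives a valid inequality. The target cut procedure of Tjandraatmadja and van Hoeve (2019) finds such a facet whenever one is violated. Its main parameter is the width of the diagram. In this paper, we ask what that parameter buys. How many different cuts can a diagram with $n$ variables and width $w$ supply, and how complicated can they be?

We know of two earlier bounds. Tjandraatmadja and van Hoeve show that every face of $\mathrm{conv}(S)$ is represented by a subdiagram, so there are at most $4^{wn}$ faces. Regardless of width, a 0/1 polytope has $O((n-2)!)$ facets (Fleiner et al. 2000). These bounds leave open whether a width of order $\log n$ already yields as many facets as a 0/1 polytope can have.

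We show that the number of facets per variable grows linearly with the width, rather than exponentially. The hull has at most $(8n+4)(4w+1)^n$ facets. When it is full-dimensional, this also bounds the sum of the absolute values of all coefficients of all facets, written with coprime integers. Conversely, there are diagrams with $(c\min\{w,n\})^n$ facets for an absolute constant $c>0$. Up to a constant in the base, the largest single coefficient of a full-dimensional hull is the square root of this number.

The method also applies to binary programs of treewidth $\kappa$. Their extended formulations of size $O(2^\kappa n)$ (see, e.g., Bienstock and Muñoz 2018) give a bound of $2^{O(2^\kappa n)}$ facets. We reduce it to $2^{(\kappa+O(1))n}$. For $\kappa$ between an absolute constant and $\log_2 n$, the order of this exponent is attained by independent set and set covering instances of bandwidth $\kappa$.

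The usual arguments do not appear to give these upper bounds. The size of an extended formulation is not enough: the polar of the permutahedron has $n!$ facets and a formulation of size $O(n\log n)$, by Goemans (2015). The factorial bound rests on volume, and width two permits both the cube and the standard simplex. Instead, we associate with the diagram a system of polynomial equations in which every facet accounts for its own complex solutions. We then use the forward and backward recursions of the diagram to count all solutions.

Cut generation from decision diagrams goes back to Becker et al. (2005) and Behle (2007). It has since been combined with lifting (Castro et al. 2022) and applied to binary polynomial optimization (Cooper and Castro 2026). Those works concern finding cuts, while we study the set of all cuts. For 0/1 polytopes without a width restriction, superexponential facet numbers are due to Bárány and Pór (2001) and Gatzouras et al. (2005). Nearly extremal coefficients follow from Alon and Vu (1997); see Ziegler (2000).

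Our equations are the likelihood equations of algebraic statistics (Catanese et al. 2006). Following their solutions to the cells of a subdivision is in the spirit of Huber and Sturmfels (1995) and Agostini et al. (2023), and Speyer (2009) bounds the number of cells of matroid subdivisions by an algebraic invariant. Combining a degree count with reverse differentiation is due to Baur and Strassen (1983). We also credit two 2026 preprints, which we cite from memory and have not been able to verify. One, by Sheshadri, uses a similar multihomogeneous count for determinantal complexity. The other, by Castillo and Ferroni, obtains 0/1 polytopes with $(n-O(\log n))!$ facets from permutahedra. The single block in Section 5 is a construction of that kind, and we claim no priority for the factorial lower bound at unrestricted width.

We proceed as follows. Section 2 fixes notation. Section 3 relates facets to polynomial equations, and Section 4 derives the upper bounds. Section 5 constructs diagrams with many facets, and Section 6 treats individual coefficients. Section 7 covers multivalued and tree-shaped diagrams. Section 8 turns to independent set and set covering, and Section 9 closes with open questions.

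## 2 Decision Diagrams

A *binary decision diagram* (BDD) on $n$ variables is a directed multigraph whose nodes lie in layers $1,\dots,n+1$. The first layer consists of a root $s$ and the last of a terminal $t$. Each arc joins a layer to the next and has label 0 or 1. No two arcs leaving a node have the same label, and every node lies on an $s$–$t$ path. The labels along these paths form the set $S\subseteq\{0,1\}^n$ that the BDD *represents*. The *width* is the largest number of nodes in a layer. Whether $S$ is the feasible set of a problem or a relaxation of it plays no role in our bounds.

A prefix $x'\in\{0,1\}^k$ has the *completion set* $\{x'':(x',x'')\in S\}$. Every nonempty $S$ has a BDD whose layer $k+1$ contains one node for each distinct nonempty completion set of a prefix of length $k$. We use this fact to bound the width of our constructions.

The upper bound on facets needs much less structure. A *network* is an acyclic directed multigraph with nodes $s\ne t$ in which every node lies on an $s$–$t$ path. Each arc $\alpha$ has a tail $\alpha^-$, a head $\alpha^+$, and a label $\ell_\alpha\in\{0,\mathbf e_1,\dots,\mathbf e_n\}$, where $\mathbf e_k$ is a unit vector. An $s$–$t$ path $p$ represents the point $x(p)=\sum_{\alpha\in p}\ell_\alpha$, and $S$ is the set of these points.

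The network has *load* at most $w$ if, for each $k$, the arcs labeled $\mathbf e_k$ have at most $w$ distinct tails and at most $w$ distinct heads. A BDD of width $w$ is a network of load at most $w$. Networks also include diagrams that are nondeterministic, have zero-suppressed long arcs, or follow no fixed variable order.

Let $P$ be a full-dimensional polytope with integer vertices. Each facet has a unique inequality $a^\top x\le b$ in which the entries of $a$ are coprime integers. We call it the *primitive* inequality. The *description size* of $P$ is

$$\sigma(P)=\sum_{\text{facets}}\big(|b|+\|a\|_1\big).$$

It bounds both the number of facets and every coefficient.

If $P$ has dimension $r<n$, then its projection onto some $r$ coordinates is injective, and the image is full-dimensional with the same face lattice. In a network, we obtain this projection by changing the labels of the other coordinates to 0, which does not increase the load. We may therefore assume full dimension when counting faces.

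## 3 Facets and Polynomial Equations

In this section, we bound the description size of a polytope by the number of solutions of a polynomial system. Decision diagrams are not needed for this step.

### 3.1 Regular solutions

Write $y^x=\prod_k y_k^{x_k}$, and let $\circ$ denote the coordinatewise product. For a polynomial $H\in\mathbb C[y_1,\dots,y_n]$, define

$$\mu_H(y)=\left(\frac{y_1\,\partial_1H(y)}{H(y)},\dots,\frac{y_n\,\partial_nH(y)}{H(y)}\right).$$

Given $z\in\mathbb C^n$, a *regular solution* of $(H,z)$ is a point $y\in(\mathbb C\setminus\{0\})^n$ such that $H(y)\ne0$, $\mu_H(y)=z$, and the Jacobian of $\mu_H$ at $y$ is invertible. Regular solutions are isolated solutions of

$$y_k\,\partial_kH(y)=z_kH(y),\qquad k=1,\dots,n. \tag{1}$$

Their number $N(H,z)$ is therefore finite. Let $\rho(H)=\sup_zN(H,z)$.

Regular solutions respect scaling. If $H'(y)=\gamma H(\lambda\circ y)$, where $\gamma$ and all $\lambda_k$ are nonzero, then $\mu_{H'}(y)=\mu_H(\lambda\circ y)$. Hence

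$$y\text{ is a regular solution of }(H',z)\iff\lambda\circ y\text{ is a regular solution of }(H,z). \tag{2}$$

If $H$ has positive coefficients and $y$ is positive, then $\mu_H(y)$ is a convex combination of the exponents of $H$. A positive solution can thus exist only when $z$ lies in their convex hull. Over the complex numbers, this restriction disappears.

**Lemma 1.** *Let $G$ have positive coefficients, and suppose that its exponents affinely span $\mathbb R^n$. Then $N(G,z)\ge1$ for all $z$ outside the zero set of some nonzero polynomial.*

*Proof.* Choose an exponent of $G$ with probability proportional to its coefficient. The Jacobian of $\mu_G$ at $(1,\dots,1)$ is the covariance matrix of this random vector, which is positive definite. Thus the points with nonzero coordinates at which $G\neq0$ and the Jacobian is invertible form a nonempty Zariski-open set $U$.

By Chevalley's theorem, $\mu_G(U)$ is constructible. By the inverse function theorem, it contains a Euclidean open set, so it is Zariski dense. A dense constructible subset of $\mathbb C^n$ contains the complement of the zero set of a nonzero polynomial. □

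### 3.2 Concave envelopes

Consider a finite family $(x^j,c_j)\in\mathbb Z_+^n\times\mathbb R$, $j\in J$, whose points $x^j$ affinely span $\mathbb R^n$. Repetitions are allowed. A *piece* is an affine function $u_0+u^\top x$ such that $u_0+u^\top x^j\ge c_j$ for all $j$, and the points $x^j$ of the tight indices affinely span $\mathbb R^n$. These are the linear pieces of the concave envelope of the family. A piece is determined by $u$. The convex hull of its tight points is its *cell*, and the cells cover $\mathrm{conv}\{x^j:j\in J\}$.

For $\tau>0$ and each piece $u$, define

$$H_\tau(y)=\sum_{j\in J}\tau^{c_j}y^{x^j},\qquad G_u(y)=\sum_{j\text{ tight for }u}y^{x^j}.$$

When $\tau$ is large, $H_\tau$ resembles $G_u$ at a scale that is specific to $u$. Different pieces therefore contribute different solutions.

**Lemma 2.** *There exist $z\in\mathbb C^n$ and $\tau>0$ such that $N(G_u,z)\ge1$ for every piece $u$ and*

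$$\sum_uN(G_u,z)\le N(H_\tau,z).$$

*Proof.* There are finitely many pieces, so Lemma 1 gives one $z$ with $N(G_u,z)\ge1$ for all of them. Write $\tau^{-u}=(\tau^{-u_1},\dots,\tau^{-u_n})$. As $\tau\to\infty$, the polynomial

$$\tau^{-u_0}H_\tau(\tau^{-u}\circ y)=\sum_j\tau^{\,c_j-u_0-u^\top x^j}\,y^{x^j} \tag{3}$$

converges coefficientwise to $G_u$.

Let $y^*$ be a regular solution of $(G_u,z)$. Apply the implicit function theorem with the coefficients as parameters. For large $\tau$, it gives a regular solution $y(\tau)$ for the polynomial (3) and the same $z$, with $y(\tau)\to y^*$. By (2), $\tau^{-u}\circ y(\tau)$ is a regular solution of $(H_\tau,z)$.

It remains to see that these solutions are distinct for large $\tau$. For a fixed piece, distinct choices of $y^*$ give distinct limits of $y(\tau)$. For different pieces, observe that $\log|\tau^{-u_k}y_k(\tau)|/\log\tau\to-u_k$, because $y_k^*\ne0$. □

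### 3.3 Facets

We turn facets into pieces by adding one point $v$ with a nonzero cost. The pyramid with apex $v$ over a facet then becomes a cell. A symmetry by roots of unity shows that it contributes at least as many solutions as its lattice height.

**Theorem 1.** *Let $H$ have positive integer coefficients and exponent set $S$, and suppose that $P=\mathrm{conv}(S)$ is full-dimensional. If $\rho(H+\theta y^v)\le R$ for all $\theta>0$ and all $v\in\{0,\mathbf e_1,\dots,\mathbf e_n\}$, then*

$$\sigma(P)\le(4n+2)R.$$

*Proof.* Fix $v$ and a sign $\varepsilon\in\{1,-1\}$. Form the family that contains $(x,0)$ for each $x\in S$, repeated according to its coefficient in $H$, together with $(v,\varepsilon)$. Then $H_\tau=H+\tau^\varepsilon y^v$.

Consider a facet with primitive inequality $a^\top x\le b$ for which $\delta=b-a^\top v$ is nonzero and has sign $\varepsilon$. The affine function $(b-a^\top x)/|\delta|$ is nonnegative on $S$, vanishes exactly at the points of $S$ on the facet, and equals $\varepsilon$ at $v$. It is therefore a piece $u$. Different facets give different pieces.

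Let $\zeta$ be a $|\delta|$-th root of unity, and write $\zeta^a=(\zeta^{a_1},\dots,\zeta^{a_n})$. Every exponent $x$ of $G_u$ satisfies $a^\top x\in\{b,b-\delta\}$, so

$$G_u(\zeta^a\circ y)=\zeta^bG_u(y).$$

By (2), if $y$ is a regular solution of $(G_u,z)$, then so is $\zeta^a\circ y$. These $|\delta|$ points are distinct because the entries of $a$ are coprime. Thus $N(G_u,z)\ge|\delta|$ for the vector $z$ of Lemma 2, and the sum of $|\delta|$ over these facets is at most $R$.

Adding the bounds for the two signs gives

$$\sum_{\text{facets}}|b-a^\top v|\le2R.$$

With $v=0$ we obtain $\sum|b|\le2R$. With $v=\mathbf e_k$ we obtain $\sum|a_k|\le\sum|b|+\sum|b-a_k|\le4R$. Summing these $n+1$ inequalities proves the theorem. □

## 4 Upper Bounds from Decision Diagrams

### 4.1 Counting solutions

We use the following case of the multihomogeneous Bézout theorem (Morgan and Sommese 1987; see also Sommese and Wampler 2005, Chapter 8). The groups of variables are $Z,y_1,\dots,y_n$.

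**Theorem 2** (Multihomogeneous Bézout bound)**.** *Consider $M+n$ polynomial equations in $(Z,y)\in\mathbb C^M\times\mathbb C^n$. Suppose that equation $r$ has total degree at most $d_r$ in $Z$ and degree at most $d_{rk}$ in $y_k$. Then the number of isolated solutions is at most*

$$\sum_\varphi\ \prod_{k=1}^nd_{\varphi(k),k}\prod_{r\notin\mathrm{im}\,\varphi}d_r, \tag{4}$$

*where $\varphi$ ranges over the injective maps from $\{1,\dots,n\}$ to the equations.*

For multilinear $H$, applying (4) to (1) with $M=0$ gives $\rho(H)\le n!$. Theorem 1 then recovers a factorial bound: every 0/1 polytope in $\mathbb R^n$ has

$$\text{at most }(4n+2)\,n!\text{ facets.} \tag{5}$$

The factorial arises because each $y_k$ occurs in all $n$ equations. A network lets us replace (1) by a larger system in which each $y_k$ occurs in few equations. The added equations are linear in the added unknowns, so their number does not affect the count.

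**Lemma 3.** *Consider a network in which the arcs labeled $\mathbf e_k$ have at most $w_k$ tails and at most $w_k$ heads. For arbitrary arc weights $\theta_\alpha$, let*

$$H(y)=\sum_{s\text{–}t\text{ paths }p}\ \prod_{\alpha\in p}\theta_\alpha y^{\ell_\alpha}.$$

*Then $\rho(H)\le\prod_{k=1}^n(4w_k+1)$.*

*Proof.* Introduce an unknown $f_i$ for each node $i\ne s$ and an unknown $g_i$ for each node $i\ne t$. Together they form the group $Z$. Set $f_s=g_t=1$ and consider the equations

$$f_i=\sum_{\alpha:\,\alpha^+=i}\theta_\alpha y^{\ell_\alpha}f_{\alpha^-}\qquad\forall\, i\ne s, \tag{6}$$

$$g_i=\sum_{\alpha:\,\alpha^-=i}\theta_\alpha y^{\ell_\alpha}g_{\alpha^+}\qquad\forall\, i\ne t, \tag{7}$$

$$y_k\sum_{\alpha:\,\ell_\alpha=\mathbf e_k}\theta_\alpha f_{\alpha^-}g_{\alpha^+}=z_kf_t\qquad\forall\, k. \tag{8}$$

Since the network is acyclic, (6) and (7) determine $Z$ as a polynomial function of $y$. Here $f_i$ is the total weight of the $s$–$i$ paths, and $g_i$ is that of the $i$–$t$ paths. In particular, $f_t=H(y)$. By the product rule, the left side of (8) is $y_k\partial_kH(y)$. The solution set of (6)–(8) is thus the graph of a polynomial map over the solution set of (1). Each regular solution of $(H,z)$ consequently gives its own isolated solution of (6)–(8).

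Equations (6) and (7) have degree one in $Z$, and equations (8) have degree at most two. The variable $y_k$ has degree at most one everywhere. It occurs in at most $2w_k$ of the equations (6) and (7), and among the equations (8) it occurs only in the $k$-th.

In a nonzero term of (4), there are therefore two possibilities for $\varphi(k)$. It may be the $k$-th equation (8), which contributes a factor of one. Otherwise it is one of at most $2w_k$ other equations, and the $k$-th equation (8) lies outside the image and contributes a factor of two. Dropping the requirement that $\varphi$ be injective bounds the sum by $\prod_k(1+2\cdot2w_k)$. □

### 4.2 Facets

We can now prove the main upper bound.

**Theorem 3.** *Let $S$ be represented by a network of load at most $w$, where $w\ge1$; for example, by a BDD of width at most $w$. Then $P=\mathrm{conv}(S)$ has at most $(8n+4)(4w+1)^n$ facets. If $P$ is full-dimensional, then*

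$$\sigma(P)\le(8n+4)(4w+1)^n.$$

*Proof.* By Section 2, it suffices to prove the second statement. Let $H$ be the polynomial of Lemma 3 with unit weights. Adding an arc from $s$ to $t$ with label $v$ and weight $\theta$ turns it into $H+\theta y^v$. This increases at most one $w_k$, and by at most one. Hence

$$\rho(H+\theta y^v)\le(4w+5)(4w+1)^{n-1}\le2(4w+1)^n,$$

and Theorem 1 applies. □

Arc costs allow a diagram to represent a nonlinear function. The same count bounds the complexity of its concave envelope.

**Corollary 1.** *Consider a network of load at most $w$ with full-dimensional $\mathrm{conv}(S)$ and arbitrary real arc costs $c_\alpha$. The family $\big(x(p),\sum_{\alpha\in p}c_\alpha\big)$, indexed by the $s$–$t$ paths $p$, has at most $(4w+1)^n$ pieces.*

*Proof.* Combine Lemma 2 with Lemma 3 for $\theta_\alpha=\tau^{c_\alpha}$. □

### 4.3 Faces of all dimensions

A cut need not define a facet, so it is natural to count all faces. We do so by covering $P$ with few cells, each of which has few faces.

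**Theorem 4.** *If $S$ is represented by a network of load at most $w$, then $\mathrm{conv}(S)$ has at most $(32w+8)^n$ nonempty faces.*

*Proof.* We may assume that $P=\mathrm{conv}(S)$ is full-dimensional and $n\ge1$. Let $Q$ be the polytope of unit $s$–$t$ flows, and let $L(f)=\sum_\alpha f_\alpha\ell_\alpha$, so that $L(Q)=P$. Choose arc costs $c$ that are linearly independent over $\mathbb Q$. For each piece $u$, the tight paths are the vertices of the face $Q_u$ of $Q$ that maximizes $c^\top f-u^\top L(f)$. The cell of $u$ is $L(Q_u)$.

The map $L$ is injective on $Q_u$. Otherwise, since $L$ and the direction space of $Q_u$ are rational, that space would contain a nonzero rational vector $h$ with $L(h)=0$. This would give $c^\top h=u^\top L(h)=0$, contrary to the choice of $c$. Therefore $Q_u$ has dimension $n$ and is affinely isomorphic to its cell.

The face $Q_u$ is the flow polytope of the subnetwork $(V',A')$ formed by the tight paths. Thus $|A'|-|V'|+1=n$. Add an arc from $t$ to $s$, and suppress every node with one incoming and one outgoing arc. The resulting graph has $n$ more arcs than nodes and minimum degree at least three, so it has at most $3n$ arcs. Flows are constant along suppressed chains. Hence $Q_u$ is described within its affine hull by at most $3n$ inequalities, and each cell has at most $8^n$ nonempty faces.

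Finally, let $F$ be a nonempty face of $P$. Choose a cell that contains a relative interior point of $F$. The intersection of $F$ with this cell is a face of the cell, and $F$ is the smallest face of $P$ containing it. Distinct faces of $P$ therefore give distinct faces of cells. Corollary 1 bounds their number by $8^n(4w+1)^n$. □

## 5 Decision Diagrams with Many Facets

We next show that the linear dependence on $w$ cannot be improved. A counter on $d$ bits needs only $d+1$ nodes per layer. Yet the concave envelope of a strictly convex function of the count has $d!$ pieces, given by the greedy inequalities of Edmonds (1970). We encode the value of such a function in a few additional bits, with enough redundancy to make each piece a facet. We then combine blocks so that their facet numbers multiply, much as in the sums of Kortenkamp et al. (1997).

Let the block length $p$ be sufficiently large, and set

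$$q=\lceil2\log_2p\rceil,\qquad d=p-3q,\qquad K=2^q-1.$$

A block consists of $x\in\{0,1\}^d$, followed by bits $\xi_{ji}$ for $0\le j<q$ and $1\le i\le3$. Write $|x|=\sum_ix_i$ and $W(\xi)=\sum_{j,i}2^j\xi_{ji}$.

For $0\le h\le d$, define $\xi^h$ as follows. All bits $\xi^h_{j1}$ are one, all bits $\xi^h_{j3}$ are zero, and the bits $\xi^h_{j2}$ are the binary digits of $\binom{h+1}2<2^q$. Then $W(\xi^h)=K+\binom{h+1}2$.

Let $Y$ consist of $\xi^0$ and the vectors obtained from it by one of two changes:

1. move the one in position $(j,1)$ to $(j,2)$ or to $(j,3)$;
2. replace the one in position $(j+1,1)$ by ones in both $(j,2)$ and $(j,3)$.

Thus $|Y|=3q$, and $W=K$ on $Y$. Moreover, $Y$ is a basis of $\mathbb R^{3q}$. Indeed, the two changes force a linear form that vanishes on $Y$ to be a multiple of $W$, and $W(\xi^0)\ne0$.

Define

$$T_p=\{0\}\cup\{(0,\xi):\xi\in Y\}\cup\{(x,\xi^{|x|}):x\in\{0,1\}^d\},$$

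$$T_p^+=\Big\{(x,\xi)\in\{0,1\}^p:\ W(\xi)\le K+\tbinom{|x|+1}2\Big\}.$$

Note that $T_p\subseteq T_p^+$. Given block lengths $p_1,\dots,p_m$, let $S$ consist of the vectors that have at most one nonzero block and whose $i$-th block lies in $T_{p_i}$ for every $i$. Define $S^+$ in the same way from the sets $T_{p_i}^+$; it will be used in Section 8. Let $d_i$ be the value of $d$ for block $i$.

**Lemma 4.** *Both $\mathrm{conv}(S)$ and $\mathrm{conv}(S^+)$ are full-dimensional and have at least $\prod_id_i!$ facets. The set $S$ has a BDD of width at most $\max_ip_i+2$.*

*Proof.* Consider one block. For a permutation $\pi$ of $\{1,\dots,d\}$, let

$$\psi_\pi(x,\xi)=\frac1K\Big(W(\xi)-\sum_{i=1}^d\pi(i)x_i\Big).$$

Since $\sum_i\pi(i)x_i\ge\binom{|x|+1}2$, we have $\psi_\pi\le1$ on $T_p^+$. Equality holds at the $3q$ points $(0,\xi)$ with $\xi\in Y$. It also holds at the $d$ points $(x^h,\xi^h)$, where $1\le h\le d$ and $x^h$ is the indicator vector of $\{i:\pi(i)\le h\}$. These $p$ points lie in $T_p$ and are linearly independent.

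Now choose a permutation for each block and add the corresponding functions. The sum is at most one on $S^+$, since at most one block is nonzero. It equals one at $\sum_ip_i$ linearly independent points of $S$, and it is zero at the origin, which lies in $S$. Both hulls are therefore full-dimensional, and the inequality defines a facet of each. Different choices of permutations give different inequalities with right side one, and hence different facets.

For the width, consider a prefix of a point of $S$. If a block before the current one is nonzero, the only completion is zero. Suppose otherwise. While $x$ is being read, the number of ones seen determines the completion set. While $\xi$ is being read, each positive value of $|x|$ gives one completion set, and $x=0$ gives at most $3q+1$. In total there are at most $1+d+3q+1=p+2$ completion sets. □

Let $\Phi(n,w)$ be the maximum number of facets of $\mathrm{conv}(S)$ over all BDDs with $n$ variables and width at most $w$.

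**Theorem 5.** *There are absolute constants $c,C>0$ such that, for all $n,w\ge1$,*

$$(c\min\{w,n\})^n\le\Phi(n,w)\le(C\min\{w,n\})^n.$$

*Moreover, as $w\to\infty$,*

$$(1/e-o(1))\,w\le\limsup_{n\to\infty}\Phi(n,w)^{1/n}\le4w+1.$$

*Proof.* The upper bounds follow from Theorem 3 and (5). For a block of length $p$,

$$d!\ge p!/p^{3q}\ge(p/e)^p\,2^{-O(\log^2p)}. \tag{9}$$

Let $\nu=\min\{w,n\}$. If $\nu$ is sufficiently large, split the coordinates into $\lceil n/(\nu-2)\rceil$ blocks of nearly equal length. Each length lies between $\lfloor(\nu-2)/2\rfloor$ and $\nu-2$, so Lemma 4 and (9) give $(c\nu)^n$ facets at width at most $w$. For the remaining values of $\nu$, decrease $c$ until $c\nu\le1$ and take the cube. For the last claim, use blocks of length exactly $w-2$. □

The two bounds together limit how much of an integer hull a narrower relaxation can reproduce.

**Corollary 2.** *For all large $n$, some $S\subseteq\{0,1\}^n$ has an exact BDD of width at most $n+2$ and the following property. For every relaxed BDD of width $w$, in any variable order, the fraction of the facet inequalities of $\mathrm{conv}(S)$ that also define facets of the relaxation is at most*

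$$2^{O(\log^2n)}\left(\frac{e(4w+1)}n\right)^n.$$

*This fraction is exponentially small if $w\le n/11$.*

*Proof.* Take a single block of length $n$, and divide the bound of Theorem 3 by (9). □

## 6 Size of the Coefficients

Theorem 3 bounds all coefficients together. A single coefficient satisfies a stronger bound, because each facet is spanned by the rows of a nearly triangular matrix.

**Theorem 6.** *Let $\nu=\min\{w,n\}$. If $S$ has a BDD of width at most $w$ and $\mathrm{conv}(S)$ is full-dimensional, then every primitive facet inequality satisfies*

$$\|a\|_\infty\le\big(e(\nu+1)\big)^{(n-1)/2}.$$

*Conversely, for an absolute constant $c>0$ and all $n,w\ge1$, some such $S$ has a facet with $\|a\|_\infty\ge(c\nu)^{n/2}$.*

*Proof.* Let $X$ be the set of points of $S$ on the facet, and let $V=\mathrm{span}(X-X)=a^\perp$. Let $V_k$ be spanned by the differences of points of $X$ that agree after coordinate $k$. These spaces increase to $V_n=V$. We claim that $\dim V_k\ge k-w$.

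Suppose that the paths of $x,x'\in X$ meet in layer $k+1$. Exchanging their suffixes gives two points of $S$ with sum $x+x'$, so both lie in $X$. (This is the subdiagram property of Tjandraatmadja and van Hoeve 2019.) It follows that the projection of $X$ onto the first $k$ coordinates lies in at most $w$ translates of the projection of $V_k$. Its affine dimension is thus at most $\dim V_k+w-1$. That dimension is at least $k-1$, since $\dim V=n-1$. The claim follows.

Build a basis of $V$ from differences of points of $X$, extending it successively through $V_1,V_2,\dots,V_n$. By the claim, the $j$-th basis vector vanishes after coordinate $j+\nu$. These vectors are the rows of an $(n-1)\times n$ matrix with entries in $\{0,\pm1\}$. Its vector of signed maximal minors is a nonzero integer multiple of $a$.

Let $M$ be a square matrix obtained by deleting one column. Then $M_{ji}=0$ for $i>j+\nu$. Set $\lambda=1+1/\nu$ and multiply each entry $M_{ji}$ by $\lambda^{(i-j)/2}$. This preserves the determinant. Each row now has squared norm at most

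$$\sum_{h=-\infty}^{\nu}\lambda^h=\lambda^\nu(\nu+1)\le e(\nu+1).$$

Hadamard's inequality gives the upper bound.

For the lower bound, we use a theorem of Alon and Vu (1997). For each $p$, there is an invertible $p\times p$ binary matrix $A_p$ whose inverse has an entry of absolute value at least $\chi_p=p^{p/2}2^{-(2+o(1))p}$. By permuting rows and columns, we place that entry in position $(p,1)$.

For bounded $\nu$, the cube suffices after decreasing $c$. Otherwise, split coordinates $2,\dots,n$ into consecutive blocks with lengths $p_i$ between $\lfloor(\nu-2)/2\rfloor$ and $\nu-2$. For each block, form $p_i$ points by placing the rows of $A_{p_i}$ in that block and zeros elsewhere. In the point of the first row, also set the coordinate just before the block to one. These $n-1$ points are linearly independent. Let $S$ consist of them, the origin, and $\mathbf e_1$.

Let $a$ be a primitive vector orthogonal to the $n-1$ points. If $a'$ is its entry just before block $i$, then its restriction to that block is $-a'A_{p_i}^{-1}\mathbf e_1$. Hence $a_1\ne0$, so $\mathrm{conv}(S)$ is a full-dimensional simplex with a facet on $a^\top x=0$. Furthermore,

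$$|a_n|\ge\prod_i\chi_{p_i}\ge(c'\nu)^{(n-1)/2}\ge(c\nu)^{n/2}$$

for suitable constants $c',c>0$, where the last step uses $\nu\le2^n$.

If coordinate $k+1$ lies in block $i$, then at most $p_i$ points of $S$ have ones both among the first $k$ coordinates and after them. Any other nonzero prefix of length $k$ can be completed only by zeros. The width is therefore at most $\max_ip_i+2\le w$. □

## 7 Multivalued and Tree-Shaped Diagrams

### 7.1 Multivalued decision diagrams

Suppose that the labels of a diagram of width $w$ range over $\{0,\dots,D\}$. An arc of layer $k$ with value $j$ now has $\ell_\alpha=j\mathbf e_k$, and it contributes $j\theta_\alpha y_k^jf_{\alpha^-}g_{\alpha^+}$ to the left side of (8). The degrees in $y_k$ become at most $D$, and the rest of the proof of Lemma 3 is unchanged. Each term of (4) is multiplied by at most $D^n$. Theorem 3 therefore holds with $(4w+1)^n$ replaced by $(D(4w+1))^n$.

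### 7.2 Dynamic programs on trees

Many dynamic programs combine two subproblems at each step (Martin et al. 1990). A *tree diagram* consists of a rooted binary tree whose leaves are the $n\ge2$ variables, together with states and transitions. Each leaf has the states 0 and 1. Each internal node $i$, with children $i'$ and $i''$, has at most $w$ states and a set of permitted triples $(r,r',r'')$ of states of $i,i',i''$. We call $w$ the width.

A *run* assigns a state to every node so that all triples are permitted. The diagram represents the set $S$ of leaf assignments of runs, which we assume to be nonempty.

The recursions are now quadratic, and a direct use of Theorem 2 would cost a factor of two for every state. We avoid this by introducing unknowns only at nodes with many leaves below them.

**Theorem 7.** *If $S$ has a tree diagram of width $w$, then $\mathrm{conv}(S)$ has at most $(4n+2)(64w+16)^n$ facets. If $\mathrm{conv}(S)$ is full-dimensional, the same bound holds for its description size.*

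*Proof.* Let $H$ be the sum of $y^x$ over all runs, where $x$ is the leaf assignment of the run. At leaf $k$, set $f_{k,0}=1$ and $f_{k,1}=y_k$. At the root, set all $g_{i,r}=1$. Define the remaining polynomials by

$$f_{i,r}=\sum_{r',r''}f_{i',r'}f_{i'',r''},\qquad g_{i',r'}=\sum_{r,r''}g_{i,r}f_{i'',r''}, \tag{10}$$

and symmetrically for $i''$. All sums run over permitted triples. For every node $i$, we have $H=\sum_rg_{i,r}f_{i,r}$, and $g_{i,r}$ involves no variable below $i$.

Call a node *heavy* if it is the root or has more than $w$ leaves below it. Call it *branching* if both of its children are heavy. The heavy nodes form a subtree containing the root. If there is a branching node, the leaves of this subtree cover disjoint sets of more than $w$ variables. Hence there are fewer than $n/w$ branching nodes.

Fix $\theta>0$ and $v\in\{0,\mathbf e_1,\dots,\mathbf e_n\}$. Let $Z$ consist of the values $f_{i,r}$ at heavy nodes, the values $g_{i,r}$ at heavy nodes other than the root, and one further unknown $h$. Impose the equations (10) that define the former unknowns. In them, write out each $f$ at a nonheavy node as a multilinear polynomial in $y$. Also impose

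$$h=\sum_rf_{\mathrm{root},r}+\theta y^v. \tag{11}$$

For each leaf $k$, let $i$ be its lowest heavy ancestor, $i'$ the child of $i$ containing $k$, and $i''$ the other child. Impose

$$\sum_{r,r',r''}g_{i,r}\,(y_k\partial_kf_{i',r'})\,f_{i'',r''}+\theta v_ky^v=z_kh. \tag{12}$$

As in Lemma 3, equations (10) and (11) determine $Z$ as a polynomial function of $y$. Equations (12) then become (1) for $H+\theta y^v$.

All equations have degree at most two in $Z$. Only the $n$ equations (12) and at most $3w$ equations per branching node can have degree two, so there are at most $4n$ of these.

Each $y_k$ has degree at most one in every equation. If $i$ is its lowest heavy ancestor, then $y_k$ can occur only in

- the at most $w$ equations for $f$ at $i$;
- the at most $w$ equations for $g$ at the heavy child of $i$, if there is one;
- the at most $2w$ equations (12) of the leaves with lowest heavy ancestor $i$;
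- equation (11).

Theorem 2 gives $\rho(H+\theta y^v)\le2^{4n}(4w+1)^n$, and Theorem 1 completes the full-dimensional case.

In the remaining case, project as in Section 2. This amounts to setting $y_k=1$ for the discarded coordinates and omitting their equations (12). The same count applies. □

## 8 Independent Set and Set Covering

The computational study of Tjandraatmadja and van Hoeve (2019) considers independent set problems and low-bandwidth set covering problems. We show that these two classes already attain the worst-case order of the exponent among all binary programs of a given treewidth.

The *primal graph* of a binary program joins two variables when they occur in a common constraint. The constraints may be nonlinear. The treewidth of the program is that of its primal graph. A graph has *bandwidth* at most $\kappa$ if its vertices can be ordered so that adjacent vertices are at most $\kappa$ positions apart. Such a graph has treewidth at most $\kappa$.

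**Theorem 8.** *There are absolute constants $c,C,\lambda_0>0$ such that the following holds whenever $\lambda=\min\{\kappa,\log_2n\}\ge\lambda_0$.*

*(i) The integer hull of a feasible binary program with $n$ variables and treewidth at most $\kappa$ has at most $2^{(\lambda+C)n}$ facets.*

*(ii) Some graph with $n$ vertices and bandwidth at most $\kappa$ has an independent set polytope with at least $2^{c\lambda n}$ facets. The same holds for the integer hull of a set covering problem with $n$ variables in which each row is supported on $\kappa+1$ consecutive columns.*

*Proof of (i).* Take a rooted tree decomposition with bags of size at most $\kappa+1$. For each variable, attach a leaf containing only that variable to a bag that contains it. Duplicate bags until every node has at most two children.

The states of an original or duplicated bag are the assignments that satisfy all constraints contained in it. Permit transitions in which each child agrees with its parent on their common variables. Every constraint is contained in some bag, so the runs represent exactly the feasible points.

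A subtree without variable leaves only restricts the states of its parent, and it can be removed after imposing that restriction. A node with one child can be removed by composing transitions. We obtain a tree diagram of width at most $2^{\kappa+1}$. Theorem 7 gives $2^{(\kappa+O(1))n}$ facets, and (5) gives $2^{(\log_2n+O(1))n}$. □

For the lower bound, we realize the polytope $\mathrm{conv}(S^+)$ of Section 5 as an affine section of an independent set polytope. The intermediate values of a computation would normally appear as extra coordinates. We hide them by a common cyclic shift, so that their averages are constant.

*Proof of (ii).* Let $S^+$ have $m$ blocks of length $p$, and recall that $q=\Theta(\log p)$.

*A staged circuit.* Membership in $S^+$ can be tested by a Boolean circuit of fan-in two with the following structure. Its inputs and gates are divided into $O(mp/q)$ stages of size $O(q)$, and every gate reads from its own stage or the preceding one.

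To see this, process the blocks in order. In each of $\lceil d/q\rceil$ stages, read up to $q$ bits of $x$, count them with $O(q)$ adders, and add the result to a binary counter. Then read $\xi$. In $O(q)$ further stages, test the inequality defining $T_p^+$ by schoolbook arithmetic on integers of $O(q)$ bits. Each of these stages performs one addition or comparison and copies the $O(q)$ bits still needed. Two flags record whether a nonzero block has occurred and whether any condition has failed. Since $q^2=O(p)$, each block takes $O(p/q)$ stages.

We view each gate, and the requirement that the circuit accept, as a constraint on at most three Boolean variables.

*Pairwise constraints.* Introduce the following variables with values in $\mathbb Z_{16}$.

1. Each stage has a reference variable. References of consecutive stages must be equal, and we denote their common value by $r$.
2. Each Boolean variable $\beta$ has a variable $\hat\beta$, subject to $\hat\beta-r\in\{0,1\}$.
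3. Each Boolean constraint has a variable $h$. Number the satisfying assignments of the constraint $0,\dots,J-1$, where $J\le8$, and let $\beta(j)$ be the value of $\beta$ in assignment $j$. Require $h-r\in\{2j:0\le j<J\}$. For each $\beta$ in the constraint, require $h-\hat\beta\in\{2j-\beta(j):0\le j<J\}$.

Each variable uses the reference of its own stage. The residue $2j-\beta$ modulo 16 determines both $j\in\{0,\dots,7\}$ and $\beta\in\{0,1\}$. Thus, in any solution, the differences $\hat\beta-r$ form an accepting computation. Conversely, every accepting computation gives a solution with $r=0$. Adding a common residue to all these variables preserves the constraints.

For each input $\beta_k$ of the circuit, add a variable $o_k\in\mathbb Z_{16}\times\{0,1\}$ to the same stage. Require its first component to equal $r$ and the sum of its components to equal $\hat\beta_k$. Its second component is then the value of the input. All constraints involve two variables.

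*The graph.* Let $G$ have a vertex for each pair of a variable and one of its values. Join distinct values of the same variable, and join every pair of values forbidden by a constraint. The independent sets with one vertex for each variable are exactly the solutions. Ordering the vertices by stage shows that, for an absolute constant $C_1\ge2$, the graph has at most $C_1mp$ vertices and bandwidth at most $C_1\log_2p$. Let $P_G$ be its independent set polytope.

Define an affine map $\Lambda$ from $\mathbb R^{mp}$ to the space of $P_G$. At the point $\eta$, it assigns $1/16$ to every vertex of a $\mathbb Z_{16}$-valued variable. For each residue $r$, it assigns $\eta_k/16$ to the value $(r,1)$ of $o_k$ and $(1-\eta_k)/16$ to the value $(r,0)$. We claim that

$$\Lambda(\eta)\in P_G\iff\eta\in\mathrm{conv}(S^+). \tag{13}$$

For $\eta\in S^+$, the average of the sixteen shifts of a corresponding solution is $\Lambda(\eta)$. Convexity gives the implication from right to left.

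Conversely, the entries of $\Lambda(\eta)$ sum to one on the clique of each variable. Every independent set used in a convex decomposition of $\Lambda(\eta)$ is therefore a solution, and it encodes a point of $S^+$. The weighted average of these points has $k$-th coordinate $\sum_r\eta_k/16=\eta_k$. This proves (13).

*Counting.* By (13), substituting $\Lambda(\eta)$ into the facet inequalities of the full-dimensional polytope $P_G$ describes $\mathrm{conv}(S^+)$. By Lemma 4 and (9), $P_G$ has at least $(d!)^m\ge2^{(mp\log_2p)/2}$ facets when $p$ is large.

Choose $p=\lfloor2^{\lambda/C_1}\rfloor\le\sqrt n$ and $m=\lfloor n/(C_1p)\rfloor$. If $\lambda_0$ is large enough, then $p$ is large and $mp\ge n/(2C_1)$. The graph has at most $n$ vertices and bandwidth at most $\kappa$, and $P_G$ has $2^{\Omega(\lambda n)}$ facets. Adding isolated vertices brings the number of vertices to $n$ without reducing the number of facets.

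Finally, complementing all variables maps $P_G$ to the integer hull of the set covering problem with the constraints $x_i+x_j\ge1$ for the edges $ij$ of $G$. □

## 9 Conclusion

The width of a decision diagram determines, up to a constant in the base of the exponential, how many facet-defining cuts it can supply and how large their coefficients can be. In particular, a diagram needs width $\Omega(n)$ to have $n!/2^{O(n)}$ facets, and width $O(n)$ suffices. The upper bound comes from counting the complex solutions of the forward and backward recursions. The same count gives the order of the exponent for binary programs of a given treewidth.

Two questions remain open. The growth rate $\limsup_n\Phi(n,w)^{1/n}$ lies between $(1/e-o(1))w$ and $4w+1$, and we do not know the correct constant. In addition, our results concern the number and size of the facets in the worst case. They do not say how many of these facets are needed to close most of the gap for a given objective.
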